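# Rectifier networks of every size are at least as biased towards low entropy as the perceptron

Claude

*Autonomous unpublished manuscript*

## Abstract

How many points of $\{0,1\}^n$ does a randomly initialised neural network classify as 1? Mingard et al. (2019) proved that this number $T$ is uniformly distributed for a perceptron with symmetric weights and no threshold bias. We show that their theorem is the common case of two opposite inequalities, each valid at every depth and every finite width. For ReLU and leaky ReLU networks with any sign-symmetric initialisation, $T$ is at least as spread out as for the perceptron, in the convex order. For networks with odd activations and no threshold biases, it is at most as spread out. For Gaussian ReLU networks without threshold biases, we also prove that each added layer strengthens the bias towards low entropy, whatever its width. Two inputs receive outputs of opposite sign with probability at most $(3+o(1))/L$ at depth $L$, uniformly over all widths, and the constant 3 is optimal.

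## 1 Introduction

Random parameters give a neural network a prior distribution over functions. Valle-Pérez et al. (2019) argued that this prior favours simple functions, and that this helps to explain generalisation. Exact statements about it are rare.

One such statement is the *uniformity theorem* of Mingard et al. (2019, Theorem 4.1). Take a perceptron with no threshold bias, whose weight distribution is invariant under coordinate reflections and produces no ties. Then the number $T$ of points of $\{0,1\}^n$ classified as 1 is uniform on $\{0,\dots,2^n-1\}$. Almost all Boolean functions are nearly balanced, so this is a strong preference for unbalanced, or low-entropy, functions. The theorem does not depend on the shape of the weight distribution, but it allows no hidden neurons. For hidden layers, the same paper turns to Gaussian weights, infinite width and the mean entropy (their Theorem 5.5).

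Later work on class imbalance has mostly stayed at infinite width. Mozeika et al. (2020) describe the functions that survive at infinite depth. Francazi et al. (2024) and Bassi et al. (2025) compute the limiting law of the class fractions on Gaussian data. They show that it depends on the activation, and identify the uniform law as the border between a balanced and an unbalanced phase. At finite width, Mingard et al. (2025) bound the prior of a special discrete network with one exponentially wide hidden layer.

More is known for one or two inputs. At a single input, a random ReLU network has the law of a linear network with dropout (Hanin & Nica, 2020; Bahri et al., 2023, Proposition 5.2). At infinite width, the angle between two inputs decays like $3\pi/L$ (Hayou et al., 2019). Jakub & Nica (2024) give large-width corrections, and Matzberger & Prochno (2026) recover this rate when the depth is negligible compared with the width. Li (2026) studies the mean number of decision boundary crossings along a great circle at finite width.

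The law of $T$ involves all $2^n$ inputs jointly. To our knowledge, no earlier result controls it for general finite networks.

## 2 Summary of key results

1. In Section 4.1 we extend the uniformity theorem to feed-forward networks of any depth, width and connection pattern, assuming only sign symmetry. The perceptron is the least biased rectifier network and the most biased odd network.
2. In Section 4.2 we give the main tool, a comparison between the joint outputs of a rectifier network and those of a random linear network.
3. In Section 4.3 we prove that scaling up the threshold bias of a perceptron strengthens its entropy bias. Mingard et al. (2019) observed this in experiments.
4. In Section 5.1 we prove monotonicity in depth at every finite width, for every convex statistic of $T$.
5. In Section 5.2 we find the optimal width-independent rate at which the entropy decays with depth.

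Full proofs are in Appendices A–D.

## 3 Definitions, terminology, and notation

**Definition 3.1 (Networks).** A network is a finite directed acyclic graph with $n$ input neurons, hidden neurons $1,\dots,M$ in topological order, and one output neuron. The pre-activation of a non-input neuron is its threshold bias plus a weighted sum of the values of its predecessors. Hidden neuron $j$ applies a Borel activation $\sigma_j$ to its pre-activation. We write $F(x)$ for the pre-activation of the output neuron, and classify $x$ as 1 if $F(x)>0$.

In a *rectifier network*, $\sigma_j(s)=\max(s,\alpha_js)$ for constants $\alpha_j\in[-1,1]$. This includes ReLU, leaky ReLU, the absolute value and the identity. In an *odd network*, every $\sigma_j$ is odd and every threshold bias is zero.

**Definition 3.2 (Sign symmetry).** An initialisation is *sign-symmetric* if the joint law of the parameters is invariant under each of these operations:

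- (S1) negating all weights that leave any one input neuron;
- (S2) negating the threshold bias, incoming weights and outgoing weights of any one hidden neuron whose activation is not the identity;
- (S3) negating all threshold biases.

Independent symmetric parameters qualify, even if they are discrete, heavy-tailed or differently distributed. So do independent Haar orthogonal layers. Fixed skip connections between identity neurons are allowed.

**Definition 3.3 (Counts and entropy).** For a finite set $\mathbb S$ of $N$ inputs, let
$$T=|\{x\in\mathbb S:F(x)>0\}|,\qquad Z=|\{x\in\mathbb S:F(x)=0\}|.$$
Let $U$ be uniform on $\{0,\dots,N-1\}$ and $B$ uniform on $\{0,1\}$, independent of each other and of the network. The count $\widetilde T=T+BZ$ breaks all ties by one coin toss, as an infinitesimal output bias would. The network has *no ties* if $F(x)\ne0$ almost surely for each nonzero $x\in\mathbb S$.

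The entropy is $H(T)=\mathsf h(T/N)$, where $\mathsf h(p)=-p\log_2p-(1-p)\log_2(1-p)$.

A fully connected network has no ties if its weights have a joint density, are independent of its threshold biases, and its activations have countably many zeros. This covers tanh and leaky ReLU. A finite ReLU layer can be entirely inactive, which is why we need $\widetilde T$.

**Definition 3.4 (Orders).** We write $X\succeq Y$ if $\mathbb E\varphi(X)\ge\mathbb E\varphi(Y)$ for every convex $\varphi$. This is the *convex order*. A function $\Phi:\mathbb R^{\mathbb S}\to\mathbb R$ is *supermodular* if
$$\partial\Phi(p,q):=\Phi(p\vee q)+\Phi(p\wedge q)-\Phi(p)-\Phi(q)\ge0$$
for all $p,q$, where $\vee$ and $\wedge$ are the coordinatewise maximum and minimum.

## 4 Intrinsic bias on the Boolean hypercube

### 4.1 Entropy bias at every depth and width

For $N=2^n$, the mean entropy in the uniformity theorem is $H_{\rm perc}=\mathbb EH(U)$. By concavity it is less than $\int_0^1\mathsf h=1/(2\ln2)\approx0.721$.

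**Theorem 4.1.** *Let $\mathbb S=\{0,1\}^n$ and let the initialisation be sign-symmetric.*

*(a) Every rectifier network, with or without threshold biases, satisfies*
$$\widetilde T\succeq U+B\qquad\text{and}\qquad\mathbb EH(T)\le H_{\rm perc}.$$
*If it has no threshold biases and no ties, then $T\succeq U$.*

*(b) Every odd network with no ties satisfies*
$$T\preceq U\qquad\text{and}\qquad\mathbb EH(T)\ge H_{\rm perc}.$$

*Proof sketch.* By (S1), we may move the origin to a random vertex $z$ and count the vertices $u$ with $F(u-z)>0$. For an odd network this relation is a tournament. The scores of a tournament are most spread out when it is transitive, as it is for a perceptron. For a rectifier network, Theorem 4.3 below removes the nonlinearities and leaves a perceptron with a threshold bias, which we treat by an exact identity. See Appendix B.

A perceptron without threshold bias is both a rectifier network and an odd network. If it has no ties, we get $U\preceq T\preceq U$, which is the uniformity theorem. Both parts are sharp at every depth, because hidden layers of width one with leaky ReLU or tanh activations leave the law of $T$ unchanged.

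**Corollary 4.2.** *For $0\le t<2^n$, every network in (a) has $P(T\le t)\ge(t+1)/2^{n+1}$, and every network in (b) has $P(T\le t)\le(2t+1)/2^n$.*

The perceptron's value is $(t+1)/2^n$. So every rectifier network keeps at least half of the perceptron's mass on functions with at most $t$ ones, for all $t$.

Part (a) cannot be strengthened to stochastic domination of the entropy. A perceptron with $w=(\pm1,0,\dots,0)$ and $b=\pm\frac12$, with independent fair signs, has $H(T)=1$ with probability $\frac12$. In contrast, $P(H(U)=1)=2^{-n}$.

### 4.2 Comparison with a linear network

Given a rectifier network, draw $\eta_j$ uniformly from $\{1,\alpha_j\}$, independently of each other and of the parameters. Let $F_{\rm lin}$ be the output when every $\sigma_j$ is replaced by $s\mapsto\eta_js$. For ReLU, this is a linear network with dropout at rate $\frac12$.

**Theorem 4.3.** *Assume (S2), and regard $F$ and $F_{\rm lin}$ as vectors indexed by any finite list of inputs. Then $\mathbb E\Phi(F)\ge\mathbb E\Phi(F_{\rm lin})$ for every bounded Borel supermodular $\Phi$. In particular, $T\succeq T_{\rm lin}$ and $\widetilde T\succeq\widetilde T_{\rm lin}$.*

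See Appendix A for the proof. If $\Phi$ depends on one coordinate, then $\Phi$ and $-\Phi$ are both supermodular, and we recover the single-input identity mentioned in Section 1. That identity is also proved by flipping signs. The new observation is that on many inputs, one flip exchanges the coordinatewise maximum and minimum of two output vectors.

### 4.3 Effect of the threshold bias

**Theorem 4.4.** *Let $F(x)=\langle w,x\rangle+\sigma_b\beta$ on $\{0,1\}^n$, where $w$ satisfies (S1) and $\beta$ is symmetric and independent of $w$. As $\sigma_b\ge0$ increases, $\widetilde T$ is non-decreasing in the convex order and $\mathbb EH(T)$ is non-increasing.*

See Appendix B for the proof.

## 5 Entropy bias in deep ReLU networks

In this section $\mathbb S\subset\mathbb R^n$ is any finite set. We consider fully connected ReLU networks with arbitrary widths $n_1,n_2,\dots\ge1$ and no threshold biases:
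$$x^{(0)}=x,\qquad x^{(l)}=\max(W_lx^{(l-1)},0),\qquad F_L(x)=\langle v_L,x^{(L)}\rangle.$$
All weights are independent standard Gaussians. Rescaling a layer changes no sign, so the variances are immaterial. Let $T_L$ be the count for $F_L$.

### 5.1 How each layer affects the bias

**Theorem 5.1.** *Let $L\ge0$, and let $\xi\in\{0,1\}$ be independent of $T_L$ with $P(\xi=0)=2^{-n_{L+1}}$. Then $T_{L+1}\succeq\xi T_L$. In particular,*
$$\mathbb EH(T_{L+1})\le(1-2^{-n_{L+1}})\,\mathbb EH(T_L).$$

Theorem 5.5 of Mingard et al. (2019) states monotonicity of the mean entropy at infinite width. It also asserts monotonicity for arbitrary inputs when there are threshold biases with $\sigma_b>1$. Appendix C proves Theorem 5.1 and gives a two-point counterexample to that further assertion.

### 5.2 How fast the entropy decays

**Theorem 5.2.** *There are an absolute constant $C$ and an absolute sequence $\epsilon_L\to0$ such that the following hold for all $n$, all $L\ge1$ and all widths.*

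*(a) For all $x,x'\in\mathbb R^n$,*
$$P\big(F_L(x)F_L(x')<0\big)\le\frac{3+\epsilon_L}{L}.$$

*(b) For every finite $\mathbb S$, with $\zeta=\mathbf 1[0\in\mathbb S]/N+\sum_{l\le L}2^{-n_l}$,*
$$\mathbb EH(T_L)\le\frac CL+\mathsf h\big(\min(\zeta,\tfrac12)\big).$$

*Neither the constant 3 in (a) nor the order $1/L$ in (b) can be improved.*

*Proof sketch.* The proof of Theorem 4.3 gives an exact formula for the gap between its two sides. This shows that a layer of any width reduces a small angle $\theta$ by at least $(1-o(1))\theta^2/(3\pi)$ on average, which gives (a). Summing the reductions locates a layer whose mean squared angle is $O(L^{-2})$. We bound the entropy there and carry the bound to depth $L$ by Theorem 5.1. See Appendix D.

The second term in (b) accounts for inputs that are mapped to the zero vector. If $0\notin\mathbb S$, it is $o(1/L)$ as soon as all widths are at least $3\log_2L$. Some such term is necessary. For $\mathbb S=\{x,-x\}$, $n_1=1$ and very wide later layers, the mean entropy stays close to $\frac12$.

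## 6 Discussion and future work

The uniform law marks an exact boundary between two families of networks. Rectifier networks lie on its low-entropy side and odd networks on its high-entropy side. This is a finite, distribution-free counterpart of the two infinite-width phases described by Francazi et al. (2024) and Bassi et al. (2025).

Our results do not cover shared weights, as in convolutional networks, or smooth rectifiers such as GELU. They also do not decide whether $t\mapsto P(T=t)$ is convex for Gaussian ReLU networks on the hypercube, as the experiments of Mingard et al. (2019) suggest. Finally, $C$ and $\epsilon_L$ come from a compactness argument, and explicit values would be useful.

## Appendix A: Proof of the comparison theorem

**Proof strategy.** We linearise one neuron at a time, starting next to the output. Replacing one term at a time and averaging over a sign is familiar from the contraction principle (Ledoux & Talagrand, 1991). The passage from supermodular functions to the convex order is standard (Müller & Stoyan, 2002).

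*Proof of Theorem 4.3.* Let $F^j$ be the output vector when neurons $1,\dots,j$ keep their activations and each neuron $k>j$ uses $s\mapsto\eta_ks$. Thus $F^M=F$ and $F^0=F_{\rm lin}$. If $\alpha_j=1$ then $F^j=F^{j-1}$, so suppose that $\alpha_j\ne1$.

In both $F^j$ and $F^{j-1}$, every neuron downstream of $j$ is linear. Hence
$$F^j=y+c\max(g,\alpha_jg),\qquad F^{j-1}=y+c\,\eta_jg.$$
Here $g$ is the vector of pre-activations of neuron $j$, and $y$ is the output vector when the value of neuron $j$ is set to zero. The scalar $c$ is the sum, over directed paths from $j$ to the output, of the product of the weights and the factors $\eta_k$, $k>j$, along the path. It is the same for every input.

Put $p_j=y+cg$ and $q_j=y+c\alpha_jg$. Since $\eta_j$ is independent of $(y,c,g)$,
$$\mathbb E\Phi(F^{j-1})=\tfrac12\mathbb E[\Phi(p_j)+\Phi(q_j)].$$

Operation (S2) at neuron $j$ fixes $y$ and negates $g$. It also negates $c$, because each path contains exactly one edge leaving $j$ and none entering it. So $F^j$ has the same law as $y+c\min(g,\alpha_jg)$. Since $c$ is a scalar, this vector and $F^j$ are $p_j\vee q_j$ and $p_j\wedge q_j$ in some order. Therefore
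$$\mathbb E\Phi(F^j)=\tfrac12\mathbb E[\Phi(p_j\vee q_j)+\Phi(p_j\wedge q_j)].$$
Subtracting and summing gives
$$\mathbb E\Phi(F)-\mathbb E\Phi(F_{\rm lin})=\frac12\sum_{j:\alpha_j\ne1}\mathbb E\,\partial\Phi(p_j,q_j)\ge0.\tag{1}$$

For convex $\varphi$ and finite sets $I,J$, we have $\varphi(|I\cup J|)+\varphi(|I\cap J|)\ge\varphi(|I|)+\varphi(|J|)$. Hence $\varphi(|\{x:y_x>0\}|)$ and $\varphi(|\{x:y_x\ge0\}|)$ are supermodular functions of $y$. The first gives $T\succeq T_{\rm lin}$, and the average of the two gives $\widetilde T\succeq\widetilde T_{\rm lin}$. ∎

## Appendix B: Proofs for the hypercube

Here $\mathbb S=\{0,1\}^n$ and $N=2^n$. The first lemma extends to all networks the change of variables behind Lemma A.1 of Mingard et al. (2019).

**Lemma B.1.** *Assume (S1), and let $z$ be uniform on $\mathbb S$ and independent of $F$. Then $(T,Z)$ has the law of*
$$\big(|\{u\in\mathbb S:F(u-z)>0\}|,\ |\{u\in\mathbb S:F(u-z)=0\}|\big).$$
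*If there are no ties, then almost surely $F(u-u')\neq0$ for all distinct $u,u'\in\mathbb S$.*

*Proof.* Fix $z$ and let $D_z=\operatorname{diag}(1-2z_i)$. Negating the weights that leave the inputs with $z_i=1$ turns $F$ into $F\circ D_z$, so these two random functions have the same law. Moreover $D_zx=(x\oplus z)-z$, where $\oplus$ is addition modulo 2. The map $x\mapsto x\oplus z$ is a bijection of $\mathbb S$ sending $0$ to $z$. Both claims follow. ∎

For $d,c\ge0$, define
$$\chi(d,c)=\begin{cases}1&\text{if }d<c\text{ or }d=0,\\ \tfrac12&\text{if }d=c>0,\\ 0&\text{if }d>c.\end{cases}$$
This function is non-decreasing in $c$.

**Lemma B.2.** *Let $F(x)=\langle w,x\rangle+b$ satisfy (S1) and (S3). List the values $\langle w,u\rangle$, $u\in\mathbb S$, as $s_1\ge\dots\ge s_N$. For any $\varphi$, with $\Delta_k=\varphi(k)-\varphi(k-1)$,*
$$\mathbb E\varphi(\widetilde T)=\mathbb E\varphi(U+B)+\frac1{2N}\sum_{k<l}(\Delta_l-\Delta_k)\,\mathbb E\chi(s_k-s_l,|b|).\tag{2}$$

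*Proof.* For $c\ge0$, set
$$a_k=|\{i:s_i>s_k+c\}|,\qquad a'_k=|\{i:s_i\ge s_k-c\}|,\qquad\Psi(c)=\sum_{k=1}^N[\varphi(a_k)+\varphi(a_k')].$$
Call a pair $k<l$ *close* if $s_k-s_l\le c$. The indices $l>k$ close to $k$ are exactly $k+1,\dots,a'_k$. The indices $k<l$ close to $l$ are exactly $a_l+1,\dots,l-1$. Thus
$$\varphi(a'_k)=\varphi(k)+\sum_{l>k\text{ close to }k}\Delta_l,\qquad\varphi(a_l)=\varphi(l-1)-\sum_{k<l\text{ close to }l}\Delta_k.$$
Summing gives
$$\Psi(c)=2N\,\mathbb E\varphi(U+B)+\sum_{k<l}(\Delta_l-\Delta_k)\mathbf 1[s_k-s_l\le c].\tag{3}$$

Define $\Psi^*(c)$ like $\Psi(c)$, but exchange $>$ and $\ge$ in the definitions of $a_k$ and $a_k'$. Then $\Psi^*(0)=\Psi(0)$, and for $c>0$, $\Psi^*(c)$ is the left limit of $\Psi$ at $c$.

Now average over the $N$ choices of $z$ in Lemma B.1, the two values of $B$, and the two signs of $b$, using (S3). This gives
$$\mathbb E\varphi(\widetilde T)=\frac1{4N}\mathbb E[\Psi(|b|)+\Psi^*(|b|)].$$
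Substituting (3) proves (2). ∎

For a perceptron as in Lemma B.2, $F$ and $-F$ have the same law. So $T+Z$ has the law of $N-T$, and
$$\mathbb EH(\widetilde T)=\mathbb EH(T).\tag{4}$$
Similarly, $U+1$ has the law of $N-U$, so $\mathbb EH(U+B)=H_{\rm perc}$.

*Proof of Theorem 4.4.* For convex $\varphi$ we have $\Delta_l\ge\Delta_k$ whenever $k<l$. Hence each term of (2) is non-decreasing in $\sigma_b$. The entropy statement follows by taking $\varphi=-H$ and using (4). ∎

*Proof of Theorem 4.1(a).* Write $F_{\rm lin}(x)=\langle w,x\rangle+b$. Operation (S1) at input $i$ negates $w_i$ and fixes the other coefficients. Operation (S3) negates $b$ and fixes $w$. So Lemma B.2 applies to $F_{\rm lin}$, and its last sum is non-negative for convex $\varphi$. With Theorem 4.3 and (4), we obtain
$$\widetilde T\succeq\widetilde T_{\rm lin}\succeq U+B,\qquad\mathbb EH(T)\le\mathbb EH(T_{\rm lin})=\mathbb EH(\widetilde T_{\rm lin})\le H_{\rm perc}.$$

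Suppose now that there are no threshold biases and no ties. Theorem 4.3 with $\Phi(y)=\pm\mathbf 1[y_x=0]$ shows that $F_{\rm lin}$ has no ties either. By Lemma B.1, the $s_k$ are almost surely distinct, and $T_{\rm lin}$ has the law of the number of them that exceed a uniformly chosen one. This is the law of $U$, so $T\succeq U$. ∎

*Proof of Theorem 4.1(b).* Induction over the neurons gives $F(-x)=-F(x)$. Draw an arrow from $z$ to $u$ when $F(u-z)>0$. By Lemma B.1, almost surely every two distinct vertices are joined by exactly one arrow, and $T$ has the law of the out-degree of a uniform vertex.

Let $t_1\le\dots\le t_N$ be the out-degrees. Any $k$ vertices have $\binom k2$ arrows among them, so
$$t_1+\dots+t_k\ge0+1+\dots+(k-1),$$
with equality for $k=N$. This is the easy direction of Landau's (1953) theorem. It says that $(t_k)$ is majorised by $(0,\dots,N-1)$. The majorisation inequality (Hardy et al., 1934) then gives $\sum_k\varphi(t_k)\le\sum_k\varphi(k-1)$ for every convex $\varphi$. Dividing by $N$ and taking expectations proves $T\preceq U$. Taking $\varphi=-H$ proves the entropy bound. ∎

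*Proof of Corollary 4.2.* In case (a), since $T\le\widetilde T$,
$$(t+1)P(T\le t)\ge\mathbb E(t+1-\widetilde T)_+\ge\mathbb E(t+1-U-B)_+=\frac{(t+1)^2}{2N}.$$
In case (b),
$$(t+1)P(T\le t)\le\mathbb E(2t+1-T)_+\le\mathbb E(2t+1-U)_+\le\frac{(2t+1)(t+1)}N.\qquad∎$$

## Appendix C: Monotonicity in depth

*Proof of Theorem 5.1.* Condition on the vectors $x^{(L)}$, $x\in\mathbb S$. Apply Theorem 4.3 to the remaining network, which has one hidden layer. Its linearisation is $\langle w,x^{(L)}\rangle$, where $w=W_{L+1}^\top(\eta\odot v_{L+1})$ and $\odot$ is the coordinatewise product.

Given $\eta$ and $v_{L+1}$, the vector $w$ is a standard Gaussian vector multiplied by $\|\eta\odot v_{L+1}\|$. This factor is zero with probability $2^{-n_{L+1}}$, and a positive factor changes no sign. So the linearised count has the law of $\xi T_L$. The entropy bound follows because $H$ is concave and $H(0)=0$. ∎

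We will use the arc-cosine formula of Cho & Saul (2009). If $G,G'$ are standard Gaussians with correlation $\cos\theta$, then $2\,\mathbb E[G_+G'_+]=\cos\Theta(\theta)$, where
$$\cos\Theta(\theta)=\cos\theta+\frac{\sin\theta-\theta\cos\theta}\pi.\tag{5}$$
It follows that $0<\Theta(\theta)<\theta$ on $(0,\pi]$, and that $\Theta(\theta)=\theta-\theta^2/(3\pi)+O(\theta^3)$ as $\theta\to0$.

**A counterexample with threshold biases.** Take $\mathbb S=\{R,2R\}\subset\mathbb R$, infinite width, weight variance $2/\text{fan-in}$, and any bias variance $\sigma_b^2>0$. Let $K^l$ be the output covariance at depth $l$, and $\cos\theta_l$ the correlation of the two outputs. Then $K^0(x,x')=2xx'+\sigma_b^2$. Each layer adds $\sigma_b^2$ to the diagonal entries, and
$$K^{l+1}(R,2R)=\sigma_b^2+\sqrt{K^l(R,R)K^l(2R,2R)}\,\cos\Theta(\theta_l).$$
Since $\cos\Theta(\theta)=\cos\theta+O(\theta^3)$, induction shows that for fixed $l$, as $R\to\infty$,
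$$K^l(x,x')=2xx'+(l+1)\sigma_b^2+O(R^{-1}),\qquad\sin^2\theta_l=\frac{(l+1)\sigma_b^2}{8R^2}+O(R^{-3}).$$
For two inputs the mean entropy is $\theta_l/\pi$. So for every $\sigma_b>0$ and every $L$, it strictly increases from depth $L$ to depth $L+1$ once $R$ is large enough.

## Appendix D: The rate of decay

We define the angle $\angle(u,u')$ to be zero if either vector is zero. For a standard Gaussian vector $v$, we then always have $P(\langle v,u\rangle\langle v,u'\rangle<0)=\angle(u,u')/\pi$.

Pass two unit vectors at angle $\theta$ through one Gaussian ReLU layer of width $m$ and a Gaussian output neuron. Let $D_m(\theta)$ be the probability that the two outputs have negative product. Equivalently, $\pi D_m(\theta)$ is the mean angle after the layer. Put $\delta_m(\theta)=\theta/\pi-D_m(\theta)$, so that $\delta_m(0)=0$.

**Lemma D.1.** *For every $a\in(0,\frac13)$ there is $K>0$ such that*
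$$\delta_m(\pi d)\ge\frac{ad^2}{1+Kd}\qquad\text{for all }m\ge1\text{ and }d\in[0,1].$$

*Proof.* **Step 1: a lower bound from (1).** Hidden neuron $i$ has pre-activations $G_i$ and $G'_i=G_i\cos\theta+\widehat G_i\sin\theta$, and output weight $v_i$. All the $G_i,\widehat G_i,v_i$ are independent standard Gaussians.

Take $\Phi(s,s')=-\mathbf 1[s>0]\,\mathbf 1[s'<0]$. It is a product of non-decreasing functions of separate variables, so it is supermodular. By symmetry, $-2\mathbb E\Phi(F)=D_m(\theta)$. As in Appendix C, $-2\mathbb E\Phi(F_{\rm lin})=(1-2^{-m})\theta/\pi$.

In (1) we have $p_j=q_j+v_j(G_j,G'_j)$, where
$$q_j=\sum_{i\ne j}v_ir_i,\qquad r_i=\begin{cases}((G_i)_+,(G_i')_+)&i<j,\\ \eta_i(G_i,G_i')&i>j.\end{cases}$$
Let $\Pi_j$ be the open axis-parallel rectangle with opposite corners $0$ and $-v_j(G_j,G_j')$. If $G_jG'_j<0$ and $q_j\in\Pi_j$, then $\partial\Phi(p_j,q_j)=1$. Hence
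$$\delta_m(\theta)\ge2^{-m}\frac\theta\pi+\sum_{j=1}^mP_j,\qquad P_j=P(G_jG'_j<0,\ q_j\in\Pi_j).\tag{6}$$

**Step 2: small angles and large widths.** We claim that along any sequence with $\theta\downarrow0$, $m\to\infty$ and arbitrary $j\le m$,
$$\liminf\frac{mP_j}{\theta^2}\ge\frac1{3\pi^2}.\tag{7}$$

Let $A(s,s')=(s,(s'-s)/\theta)$ and $R_i=(G_i^2+\widehat G_i^2)^{1/2}$. Since $|G_i'-G_i|\le\theta R_i$, we have $\|Ar_i\|\le\sqrt2R_i$. As $\theta\to0$, the two kinds of vector $Ar_i$ converge almost surely to $\mathbf 1[G_i>0](G_i,\widehat G_i)$ and $\eta_i(G_i,\widehat G_i)$. Both limits have second moment matrix $I/2$. By dominated convergence and Chebyshev's inequality, the matrix
$$\Sigma=\sum_{i\ne j}(Ar_i)(Ar_i)^\top$$
satisfies $\Sigma/m\to I/2$ in probability. Given the $r_i$, the vector $Aq_j$ is centred Gaussian with covariance $\Sigma$, and it is independent of $(v_j,G_j,G_j')$.

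The event $G_jG_j'<0$ has probability $\theta/\pi$. Conditionally on it, polar coordinates give
$$(|G_j|,|G_j'|)=R_j\big(\sin(\tau\theta),\ \sin((1-\tau)\theta)\big).$$
Here $\tau$ is uniform on $(0,1)$, the variables $\tau,R_j,v_j,\Sigma$ are independent, and $\mathbb ER_j^2=2$.

The parallelogram $A\Pi_j$ has area $v_j^2R_j^2\sin(\tau\theta)\sin((1-\tau)\theta)/\theta$. It lies in the disc of radius $\sqrt2|v_j|R_j$ about the origin. Bounding the Gaussian density from below on this disc gives
$$\frac{mP_j}{\theta^2}\ge\frac1\pi\,\mathbb E\left[v_j^2R_j^2\,\frac{\sin(\tau\theta)\sin((1-\tau)\theta)}{\theta^2}\cdot\frac{m\,e^{-v_j^2R_j^2/\lambda_{\min}(\Sigma)}}{2\pi\sqrt{\det\Sigma}}\right],$$
where the last factor is taken to be zero if $\Sigma$ is singular. That factor tends to $1/\pi$ in probability. By Fatou's lemma, the limit inferior is at least
$$\pi^{-2}\,\mathbb E[v_j^2R_j^2\tau(1-\tau)]=\pi^{-2}\cdot2\cdot\tfrac16.$$
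This proves (7). Choosing $j$ to minimise $P_j$ and using (6), we get $\liminf\delta_m(\pi d)/d^2\ge\frac13$ whenever $d\downarrow0$ and $m\to\infty$.

**Step 3: all angles and widths.** Suppose that the lemma fails for some $a$. Then for each integer $K\ge1$ there are $m_K$ and $d_K>0$ with
$$\delta_{m_K}(\pi d_K)<\frac{ad_K^2}{1+Kd_K}\le\min\Big(ad_K^2,\ \frac{ad_K}K\Big).$$
By (6), $2^{-m_K}<a/K$, so $m_K\to\infty$. Pass to a subsequence with $d_K\to d$.

If $d=0$, the bound $\delta_{m_K}(\pi d_K)<ad_K^2$ contradicts Step 2. If $d>0$, apply Chebyshev's inequality to the Gram matrix of the two hidden vectors. By (5), their angle tends in probability to $\Theta(\pi d)$. Hence $\delta_{m_K}(\pi d_K)\to d-\Theta(\pi d)/\pi>0$, which contradicts $\delta_{m_K}(\pi d_K)<a/K$. ∎

**Lemma D.2.** *Let $u_1,\dots,u_N$ be fixed vectors, of which a fraction $z$ are zero, and put $V=N^{-2}\sum_{i,k}(\angle(u_i,u_k)/\pi)^2$. Let $v$ be standard Gaussian, and let $p$ be the fraction of indices with $\langle v,u_i\rangle>0$. Then $\mathbb E\mathsf h(p)\le\mathsf h(z)+C_0\sqrt V$ for an absolute constant $C_0$.*

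*Proof.* Assume $z<1$, since otherwise $p=0$. Normalise the nonzero vectors and put $\rho=\pi\sqrt V/(1-z)$. By averaging, some nonzero $u_k$ has mean squared angle at most $\rho^2$ to the nonzero vectors. Let $Y=\langle v,u_k\rangle$. Let $q$ be the fraction of the nonzero vectors for which $\langle v,u_i\rangle Y<0$.

Such a sign change requires $|\langle v,u_i-u_k\rangle|\ge|Y|$. Also,
$$\mathbb E[\langle v,u_i-u_k\rangle^2\mid Y]\le\|u_i-u_k\|^2(1+Y^2)\le\angle(u_i,u_k)^2(1+Y^2).$$
Markov's inequality therefore gives $\mathbb E[q\mid Y]\le\rho^2(1+Y^{-2})$.

For an absolute constant $C_1$ we have $\mathsf h(q)\le\min(1,C_1q^{3/4})$, and the right side is concave and non-decreasing. By Jensen's inequality, and since the density of $Y$ is at most 1,
$$\mathbb E\mathsf h(q)\le\min(1,C_1\rho^{3/2})+\int_{\mathbb R}\min\big(1,C_1(\rho/|y|)^{3/2}\big)\,dy\le7C_1^{2/3}\rho.$$
Finally, $\mathsf h(p)$ is at most the entropy of the partition into positive, negative and zero outputs. Almost surely this entropy equals $\mathsf h(z)+(1-z)\mathsf h(q)$. ∎

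*Proof of Theorem 5.2.* **(a)** Fix $a\in(0,\frac13)$ and take $K$ from Lemma D.1. The function $\psi(d)=ad^2/(1+Kd)$ is convex. On $[0,1]$ it is at least $\kappa d^2$, where $\kappa=a/(1+K)$.

Put $d_l=\angle(x^{(l)},x'^{(l)})/\pi$ and $e_l=\mathbb Ed_l$, so that $e_L$ is the probability to be bounded. Rotation invariance and positive homogeneity give $\mathbb E[d_{l+1}\mid d_l]=D_{n_{l+1}}(\pi d_l)$. This also holds when one of the vectors is zero, since it then stays zero. By Lemma D.1 and Jensen's inequality,
$$e_l-e_{l+1}\ge\mathbb E\psi(d_l)\ge\psi(e_l).\tag{8}$$
As long as $e_{l+1}>0$, it follows that
$$\frac1{e_{l+1}}-\frac1{e_l}\ge\frac{e_l-e_{l+1}}{e_l^2}\ge\frac a{1+Ke_l}\ge\kappa.$$
Thus $e_l\le1/(\kappa l)$ for all $l\ge1$. Substituting this back, either $e_L=0$ or
$$\frac1{e_L}\ge\sum_{l=1}^{L-1}\frac a{1+K/(\kappa l)}=(a-o(1))L.$$
The error term depends only on $a$ and $L$. Since $a<\frac13$ was arbitrary, (a) follows.

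**(b)** Fix $a=\frac14$, so that $\kappa$ is an absolute constant. Let $V_l$ and $z_l$ be the quantities of Lemma D.2 for the vectors $x^{(l)}$, $x\in\mathbb S$. Append an arbitrary layer $L+1$ and put $k=\lceil L/2\rceil$. Summing (8) and averaging over pairs of inputs gives
$$\kappa\sum_{l=k}^L\mathbb EV_l\le\frac1{\kappa k}.$$
The sum has at least $L/2$ terms, so $\mathbb EV_l\le4/(\kappa L)^2$ for some $l\le L$.

A layer of width $m$ sends a nonzero vector to zero with probability $2^{-m}$, so $\mathbb Ez_l\le\zeta$. Theorem 5.1, Lemma D.2 and Jensen's inequality now give
$$\mathbb EH(T_L)\le\mathbb EH(T_l)\le\mathsf h(\mathbb Ez_l)+C_0\sqrt{\mathbb EV_l}\le\mathsf h\big(\min(\zeta,\tfrac12)\big)+\frac{2C_0}{\kappa L}.$$

**Optimality.** Take two nonzero inputs at angle $\theta_0>0$. For fixed $L$, as all widths tend to infinity, the law of large numbers gives $e_L\to\theta_L/\pi$, where $\theta_{l+1}=\Theta(\theta_l)$. By (5), $\theta_l\downarrow0$ and $1/\theta_{l+1}-1/\theta_l\to1/(3\pi)$. So $\theta_L/\pi\sim3/L$, which is the rate of Hayou et al. (2019). The constant in (a) is therefore optimal. For the set consisting of these two inputs, $\mathbb EH(T_L)\ge e_L$, while $\zeta\to0$ as the widths grow. So the order in (b) is optimal too. ∎
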